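# On the Shape of the Block in DropBlock: Tilings and Uncomputability

Claude

*Autonomous unpublished manuscript*

## Abstract

DropBlock trains a network by erasing randomly placed, possibly overlapping copies of a block from a feature map. For single hidden-layer linear networks, Pal, Lane, Vidal and Haeffele replaced these copies by a fixed partition. They obtained a spectral $k$-support regularizer and a closed-form optimum, both of which depend on the block only through its size. We ask for which shapes the closed form remains correct when blocks overlap. For whitened autoencoders whose dimension equals the block size, we show that it is asymptotically correct exactly when the block tiles the plane by orthogonal projections whose rank is the number of channels. A connected block does so if and only if it tiles in the ordinary sense. Our main result is that for general blocks the existence of such a tiling is undecidable, although ordinary tiling of $\mathbb Z^2$ by one tile is decidable. Consequently, no algorithm can approximate the optimal DropBlock loss of a linear autoencoder to a requested accuracy in the limit of many channels.

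## 1. Introduction

DropBlock [7] has two design parameters, the probability of retaining a neuron and the block that is erased. The first is well understood in linear models, but basic questions about the second remain. Do two blocks of equal area regularize equally? Which blocks behave as though their copies never overlapped? Can the optimal loss always be found from a convex problem, as it can for Dropout?

**Related Work.** In linear networks, Dropout induces a squared nuclear norm [4, 18, 17], and adaptive dropout rates induce subquadratic penalties [13]. Our starting point is the work of Pal et al. [20]. They partition $d$ hidden neurons into blocks of size $r$ and retain each block independently with probability $\theta$. For wide networks they reduce training to

$$
\min_A\ \|Y-A\|_F^2+\lambda\|A\|_{(r)}^2,\qquad \lambda=\frac{1-\theta}{\theta}\cdot\frac rd, \tag{1}
$$

which they solve in closed form. Here $\|\cdot\|_{(r)}$ is the spectral $k$-support norm with parameter $r$ [1, 16]. They support the use of a partition in place of overlapping blocks by an experiment.

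We also draw on two other lines of work. Tiling by translates of one finite set is decidable in $\mathbb Z^2$ [3]. It is undecidable in higher dimensions [9], already in $\mathbb Z^3$ [6]. Separately, the theorem $\mathrm{MIP}^*=\mathrm{RE}$ [11] makes several constraint problems over matrices undecidable [5, 15]. Those reductions are free to design a graph of constraints. DropBlock supplies just one constraint, repeated at every point of the plane.

**Paper Contributions.** We analyze overlapping DropBlock for every block shape and every retain probability. We first show that agreement with (1) is governed by a matrix-valued tiling equation (Theorem 3). For connected blocks, we show that this equation is solvable only if the block is an ordinary tile (Theorem 4). Thus a rectangle attains the value predicted by (1), while a rounded block of the same area can miss it by a fixed factor.

We then show that a single planar block can encode the halting problem (Theorem 5). It follows that no computable hierarchy of lower bounds, convex or otherwise, converges to the optimal loss for all shapes. The number of channels needed to attain the predicted value also has no computable bound (Corollary 6).

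## 2. Overlapping DropBlock Analysis

A *block* is a nonempty finite set $S\subset\mathbb Z^2$, of size $m=|S|$. The hidden layer is a periodic feature map $\mathbb Z_N^2$ with $c$ channels that share one mask. We always assume that a translate of $S$ lies in $[0,N/2)^2$. The layer has $d=cN^2$ neurons, and one copy of the block covers $r=cm$ of them. Fix $\theta\in(0,1)$ and put

$$
\beta=\frac{1-\theta}{\theta},\qquad \gamma=\theta^{-1/m}-1,\qquad \lambda=\frac{\beta r}{d}=\frac{\beta m}{N^2}.
$$

We sample independent $w_y\sim\mathrm{Ber}(\theta^{1/m})$ and erase $y+S$ whenever $w_y=0$. The mask at position $x$ is $z_x=\prod_{y\in x-S}w_y$, which has mean $\theta$. Training minimizes

$$
\mathbb E_w\Big\|Y-\frac1\theta\sum_{x\in\mathbb Z_N^2}z_xU_xV_x^\top X\Big\|_F^2, \tag{2}
$$

where $U_x$ and $V_x$ have $c$ columns. As in [20], $X$ has full column rank, so $M_x=U_xV_x^\top X$ is an arbitrary matrix of rank at most $c$.

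**Analysis Technique.** We write the regularizer as a sum of squares indexed by intersections of blocks. For autoencoders, completing these squares expresses the excess over (1) as the failure of the $M_x$ to be rescaled projections that add up to the identity on every block. The rest of the paper studies when such projections exist. All proofs are in the appendices.

### 2.1. Regularizer Induced by Overlapping Blocks

For a set $B$ of positions, write $M(B)=\sum_{x\in B}M_x$. For nonempty $T\subseteq\mathbb Z_N^2$, let $B_T=\bigcap_{y\in T}(y+S)$.

**Lemma 1.** *With $A=\sum_xM_x$, the objective (2) equals $\|Y-A\|_F^2+\Omega(M)$, where*

$$
\Omega(M)=\sum_{T\ne\emptyset}\gamma^{|T|}\|M(B_T)\|_F^2\ \ge\ \frac\lambda r\|A\|_*^2 .
$$

Let $\Lambda(A)$ be the least value of $\Omega(M)$ subject to $\sum_xM_x=A$. The partition model predicts $\Lambda(A)\approx\lambda\|A\|_{(r)}^2$.

This cannot hold for all $A$ when $m\ge2$. If $A$ has rank one, the choice $M_x=A/N^2$ costs $N^{-2}\|A\|_F^2\sum_v(\theta^{-|S\cap(S+v)|/m}-1)$. By strict convexity of the exponential, this is below the prediction by a constant factor.

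We therefore focus on *flat* matrices, meaning those with $\|A\|_*\ge r\|A\|_2$. For these, $\|A\|_{(r)}^2=\|A\|_*^2/r$ [1], so the prediction is exactly the lower bound of Lemma 1. The basic test is the whitened autoencoder $X=Y=I_r$, for which (1) has value $r\lambda/(1+\lambda)$. Define

$$
\rho(S,N,c)=\frac{\text{minimum of (2) for }X=Y=I_r}{r\lambda/(1+\lambda)} .
$$

We will see that $\rho\ge1$. Taking direct sums of networks shows that $c\,\rho(S,N,c)$ is subadditive in $c$, so $\lim_{c\to\infty}\rho=\inf_c\rho$.

### 2.2. The Closed Form Requires a Projection Tiling

**Definition 2.** A *projection tiling of rank $c$* for $S$ is a family $(P_x)_{x\in\mathbb Z^2}$ of rank-$c$ orthogonal projections on $\mathbb R^{cm}$ such that

$$
\sum_{s\in S}P_{y+s}=I\qquad\text{for all }y\in\mathbb Z^2 .
$$

This is a real projective representation, in the sense of [14], of the graph joining positions that lie in a common block. There are two classical sources of examples.

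- If the translates $S+t$, $t\in\mathcal T$, partition $\mathbb Z^2$, put $P_x=e_se_s^\top\otimes I_c$ when $-x\in s+\mathcal T$. Thus ordinary tiles have projection tilings of every rank.
- If characters $\xi_1,\dots,\xi_m$ of $\mathbb Z^2$ are orthogonal on $S$, so that $S$ is a *spectral set*, project onto the complex line through $(\xi_j(x))_j$. This gives real rank two.

**Theorem 3.** *For fixed $S$, $c$ and $\theta$, the following are equivalent.*

1. *$S$ has a projection tiling of rank $c$.*
2. *Every matrix $A$ satisfies $\limsup_{N\to\infty}\Lambda(A)/\lambda\le\|A\|_{(r)}^2$.*
3. *Every flat matrix $A$ satisfies $\lim_{N\to\infty}\Lambda(A)/\lambda=\|A\|_{(r)}^2$.*
4. *$\lim_{N\to\infty}\rho(S,N,c)=1$.*

The first condition does not involve $\theta$. For the rectangular blocks used in practice, the theorem justifies the approximation of [20] on flat matrices, and shows that it is an asymptotic upper bound on all others.

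### 2.3. Connected Blocks Must Be Ordinary Tiles

Call $S$ *connected* if it is connected through horizontal and vertical neighbors.

**Theorem 4.** *Let $S$ be connected. If $S$ tiles $\mathbb Z^2$ by translations, the conditions of Theorem 3 hold for every $c$. Otherwise $\inf_{N,c}\rho(S,N,c)>1$.*

The tiling condition can be tested in linear time [21]. For example, the $3\times7$ rectangle tiles. The square $\{-2,\dots,2\}^2$ without its corners has the same area and does not. Up to symmetry, its notch $(2,2)$ can be filled only by the translate centered at $(4,3)$, after which $(3,0)$ cannot be covered. No increase in resolution or channels makes these two blocks equivalent.

## 3. General Block Shapes

For disconnected blocks, extra channels can change the answer, because the projections at different positions need not commute. Our main theorem shows how much this freedom allows.

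**Theorem 5.** *There is an algorithm that converts a Turing machine into a block $S\subset\mathbb Z^2$ and a map size $N_0$ such that, for every $\theta\in(0,1)$:*

1. *if the machine halts, then for some $c$ the block has a projection tiling of rank $c$ and $\rho(S,N_0,c)=1$;*
2. *if the machine does not halt, then $\inf_{N,c}\rho(S,N,c)>1$.*

**Corollary 6.** *Fix any $\theta\in(0,1)$.*

1. *It is undecidable whether a given block satisfies the conditions of Theorem 3 for some $c$.*
2. *No algorithm, given $(S,N)$, produces rational lower bounds converging to $\lim_{c\to\infty}\rho(S,N,c)$. In particular, no algorithm approximates this limit to a requested accuracy.*
3. *Among blocks that have a projection tiling, its least rank is not bounded by any computable function of $S$.*

The method of [4, 18, 20] is to find a computable convex lower bound and prove it tight. Part 2 shows that this method cannot extend to all block shapes, even with identity data and no nonlinearity. Part 3 shows that ordinary tiles and spectral sets are far from exhausting the examples.

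The proof reduces from [11] and adapts two ideas from ordinary tilings. Merging several tiling equations into one by a random partition is due to Greenfeld and Tao [8]. Testing a disjunction by a cycle of coprime moduli is adapted from [19].

The additional difficulty is that all variables stored at one position commute. Translation invariance stores every variable at every position, so a direct encoding captures only classical satisfiability. We use the Fermat quotient modulo $p^2$ to force markers that break this symmetry. We then prove that the markers commute with the variables at *all* positions. They can therefore switch incompatible variables on in different places.

## 4. Conclusion

Overlapping DropBlock agrees with the $k$-support model on flat matrices exactly when its block tiles by projections. This is an elementary geometric condition for connected blocks and an undecidable one in general. The blocks in our reduction are large and disconnected, and the result requires the number of channels to be unbounded. We have not estimated the gaps in Theorems 4 and 5, or determined the regularizer of a rectangular block on matrices that are not flat.

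## A. Notation and Cited Results

Projections are self-adjoint. For a projection $E$, write $E^{[1]}=E$ and $E^{[0]}=1-E$. A family of projections $(P_x)$ indexed by an abelian group *solves* a finite set $F$ if $\sum_{f\in F}P_{x+f}=1$ for all $x$. Projections with sum $1$ are mutually orthogonal, so in that case

$$
P_xP_{x'}=0\qquad\text{whenever }0\ne x-x'\in F-F. \tag{3}
$$

A *matricial algebra* is a tracial ultraproduct of complex matrix algebras. It consists of norm-bounded sequences of matrices, modulo those whose dimension-normalized Frobenius norm tends to zero along a free ultrafilter. It is a von Neumann algebra with a faithful normalized trace $\tau$. Projections lift to sequences of projections, so a corner $e\mathcal Me$ of a matricial algebra $\mathcal M$ is matricial for every projection $e\neq0$.

A *constraint system* is a finite set of variables together with a finite list of forbidden patterns $(K,\alpha)$. Here $K$ is a nonempty set of variables and $\alpha\in\{0,1\}^K$. A *solution* assigns a projection $E_i$ to each variable so that, for each pattern, the $E_i$ with $i\in K$ commute and $\prod_{i\in K}E_i^{[\alpha_i]}=0$.

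**Theorem 7** ([11], with [12]). *There is an algorithm that converts a Turing machine into a constraint system with the following property. If the machine halts, the system has a solution in a matrix algebra. Otherwise it has no solution in any matricial algebra.*

To obtain this form, recall that [11] produces a synchronous game with a perfect finite-dimensional strategy in the first case and quantum value at most $1/2$ in the second. Take one variable per question–answer pair, require exactly one answer per question, and forbid losing pairs. A perfect strategy gives a matrix solution, and a matricial solution gives quantum value $1$ [12].

We also use the classical translation criterion [2, 10]. Suppose the boundary of a polygonal disc consists of six consecutive arcs, each a translate of the opposite arc traversed backwards. Then the disc tiles the plane by the lattice that these translations generate.

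## B. Proofs for Section 2

**Proof of Lemma 1.** The variables $\xi_y=\theta^{-1/m}w_y-1$ are independent and centered, with variance $\gamma$. Expanding $z_x/\theta=\prod_{y\in x-S}(1+\xi_y)$ gives

$$
\frac1\theta\sum_xz_xM_x=A+\sum_{T\neq\emptyset}\Big(\prod_{y\in T}\xi_y\Big)M(B_T).
$$

The products are centered and uncorrelated, which gives the formula for $\Omega$. For each $x$,

$$
\sum_{T\ne\emptyset:\ x\in B_T}\gamma^{|T|}=(1+\gamma)^m-1=\beta. \tag{4}
$$

Since $M(B_T)$ has rank at most $c|B_T|$, (4) and Cauchy–Schwarz give

$$
\beta\|A\|_*\le\sum_T\gamma^{|T|}\sqrt{c|B_T|}\,\|M(B_T)\|_F\le\sqrt{\beta d\,\Omega(M)} .
$$

Finally, $\beta/d=\lambda/r$. ∎

**Lemma 8.** *We have $\rho(S,N,c)\ge1$, with equality if $S$ has an $N\mathbb Z^2$-periodic projection tiling of rank $c$. If $\rho(S,N_j,c_j)\to1$, then $S$ is solved by projections of trace $1/m$ in a matricial algebra. If also $c_j=c$ for all $j$, then $S$ has a projection tiling of rank $c$.*

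*Proof.* Put $t=m/(N^2(1+\lambda))$ and $P_x=M_x/t$. Let $\Pi_T$ be a projection of rank $c|B_T|\le r$ whose range contains that of $P(B_T)$. Then

$$
\|P(B_T)-\Pi_T\|_F^2=\|P(B_T)\|_F^2-2\operatorname{tr}P(B_T)+c|B_T| .
$$

Let $\Delta=\sum_T\gamma^{|T|}\|P(B_T)-\Pi_T\|_F^2$. By (4), $t^2\Delta=\Omega-2t\beta\operatorname{tr}A+t^2\beta d$. Substituting $t\beta=\lambda/(1+\lambda)$ and $t^2\beta d=r\lambda/(1+\lambda)^2$ yields

$$
\|I-A\|_F^2+\Omega=\frac{r\lambda}{1+\lambda}+\Big\|A-\frac{I}{1+\lambda}\Big\|_F^2+t^2\Delta. \tag{5}
$$

Hence $\rho\ge1$. For a periodic projection tiling, each $P(B_T)$ is a projection of rank $c|B_T|$ and $\sum_xP_x=(N^2/m)I$. The last two terms of (5) then vanish.

For $T=\{y\}$ we have $B_T=y+S$ and $\Pi_T=I$. For $T=x-S$ we have $B_T=\{x\}$, because $S$ has no nonzero period in $\mathbb Z_N^2$. Call the corresponding rank-$c$ projection $\Pi_x$. These singleton terms also make $\Omega$ coercive, so a minimizer exists. At a minimizer, (5) and $\lambda\le\beta$ give $\Delta\le(1+\beta)\beta d(\rho-1)$. Therefore

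$$
\frac1{N^2}\sum_y\frac1r\Big\|\sum_{s\in S}\Pi_{y+s}-I\Big\|_F^2
\le\frac{2(\gamma^{-1}+m^2\gamma^{-m})\Delta}{N^2r}\le C(\rho-1),
$$

where $C$ depends only on $m$ and $\theta$.

Given $\rho_j\to1$, choose integers $R_j\to\infty$ with $R_j^2(\rho_j-1)\to0$. Extend the $j$-th family $(\Pi_x)$ periodically to $\mathbb Z^2$. By averaging, some translate of it has total normalized error tending to zero over $y\in[-R_j,R_j]^2$. The ultraproduct of these translates solves $S$. If $c_j$ is constant, take a pointwise convergent subsequence instead. ∎

**Proof of Theorem 3.** Lemma 1 gives (2)⇒(3). The choice $A=I_r/(1+\lambda)$ gives (3)⇒(4), and Lemma 8 gives (4)⇒(1).

Assume (1). The unit ball of $\|\cdot\|_{(r)}$ is the convex hull of the matrices of rank at most $r$ and Frobenius norm at most one [16]. Hence $A$ is a finite convex combination $\sum_j\alpha_jL_jR_j$, where $\alpha_j>0$, $L_j$ has $r$ columns, $\|L_j\|_F\le\|A\|_{(r)}$ and $\|R_j\|_2\le1$.

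For large $N$, choose rectangles $D_j\subset[0,N)^2$ with $|D_j|=\alpha_jN^2+O(N)$. Separate them from each other and from the border by more than the diameter of $S$. Summing the tiling equation over $D_j$ gives

$$
\Sigma_j:=P(D_j)=\frac{\alpha_jN^2}{m}I+O(N).
$$

Put $K_j=\alpha_jL_j\Sigma_j^{-1}$. Set $M_x=K_jP_xR_j$ on $D_j$ and $M_x=0$ elsewhere, so that $\sum_xM_x=A$.

Each $B_T$ meets at most one $D_j$, and $P(B_T\cap D_j)$ is a projection by (3). Thus $\|M(B_T)\|_F^2\le\operatorname{tr}\big(K_jP(B_T\cap D_j)K_j^\top\big)$. By (4),

$$
\Omega(M)\le\beta\sum_j\alpha_j^2\operatorname{tr}(L_j\Sigma_j^{-1}L_j^\top)\le(1+O(1/N))\,\lambda\|A\|_{(r)}^2 . \qquad ∎
$$

Theorem 4 needs one fact from plane topology. We prove it with the classical winding (Wu) invariant of a tripod.

**Lemma 9.** *Let $D$ be a polygonal disc. Suppose $x_1+D$, $x_2+D$, $x_3+D$ have disjoint interiors and meet at a point $p$ in counterclockwise order. Then the points $p_i=p-x_i$ occur in counterclockwise order on $\partial D$.*

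*Proof.* Place the origin inside $D$. Join it to the $p_i$ by simple polygonal paths $g_i:[0,1]\to D$ that meet only at the origin and touch $\partial D$ only at their ends. They leave the origin in the same cyclic order as the $p_i$ have on $\partial D$.

Let $\alpha(g,z)$ be the total change of $\arg(g(t)-z)$. With indices modulo 3, set

$$
\omega(g)=\sum_i\big[\alpha(g_{i+1},g_i(1))-\alpha(g_i,g_{i+1}(1))\big].
$$

The $i$-th term is $\pi+\arg g_{i+1}(1)-\arg g_i(1)$ modulo $2\pi$, so $\omega$ is an odd multiple of $\pi$. By continuity it is unchanged when the paths are shortened to straight segments. The $i$-th term then equals the counterclockwise angle from $g_i$ to $g_{i+1}$, minus $\pi$. Hence $\omega=-\pi$ for counterclockwise order and $\omega=\pi$ for clockwise order.

The paths $g_i'(t)=g_i(1-t)-p_i$ also form a tripod. Its order is counterclockwise, because $p+g_i'$ runs inside $x_i+D$.

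For $i\ne j$, the function $g_j(s)-g_j(t)-(p_j-p_i)$ has no zero on $[0,1]^2$. Indeed, a zero gives $x_j+g_j(s)=x_i+g_j(t)$, which forces $s=t=1$ and then $x_i=x_j$. Following the argument of this function around the triangle $(0,0),(1,0),(1,1)$ gives $\alpha(g_j,p_j-p_i)+\alpha(g_j,p_i)=0$. Therefore

$$
\alpha(g_j',g_i'(1))=-\alpha(g_j,p_j-p_i)=\alpha(g_j,g_i(1)),
$$

and $\omega(g)=\omega(g')=-\pi$. ∎

**Proof of Theorem 4.** The first claim follows from the example after Definition 2. For the second, by Lemma 8 it suffices to show that a connected $S$ solved in a matricial algebra is a tile.

*Compatible translates.* Replace $P_x$ by $P_{-x}$, so that $\sum_{x:\,a\in x+S}P_x=1$ for each cell $a$. Call $x,y$ *compatible* if $P_xP_y\ne0$. By (3), compatible translates of $S$ are equal or disjoint. If $x,y$ are compatible and $a$ is any cell, then

$$
0<\tau(P_xP_y)=\sum_{z:\,a\in z+S}\tau(P_xP_yP_z).
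$$

Hence some translate covering $a$ is compatible with both.

Draw the cells as hexagons, with horizontal and vertical neighbors adjacent, and let $D$ be the union of the cells of $S$. A hole of $D$ would contain an entire compatible translate of $D$. This is impossible, since no nontrivial translate of $D$ lies in its convex hull. Only three hexagons meet at a vertex, so $D$ is a polygonal disc. Orient $\partial D$ counterclockwise.

*An extremal contact.* A *contact* consists of a nonzero difference $v$ of compatible points and a maximal arc $J\subset\partial D$ lying on $v+\partial D$. Its *offset* is the counterclockwise length along $\partial D$ from the start of $J$ to the start of the arc $J-v$. Contacts exist and are finite in number. Choose one of largest offset, and realize it by compatible $x_1,x_2$ with $v=x_2-x_1$.

Let $p$ be the final point of $x_1+J$. By maximality of $J$, the third hexagon at $p$ belongs to neither translate. Cover it by $x_3+D$, with $x_3$ compatible with both. The three translates meet at $p$ in counterclockwise order.

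Let $J_{ij}\subset\partial D$ be the contact arc for $x_j-x_i$ that has $p_i=p-x_i$ as an endpoint. Then $J_{i,i+1}$ ends at $p_i$ and $J_{i,i-1}$ starts there. The arcs $J_{13}$ and $J_{23}$ share no edge, because the translates of $S$ by $x_3-x_1$ and $x_3-x_2$ are disjoint. The same holds cyclically. By Lemma 9, the boundary starting from $p_1$ therefore reads

$$
J_{13},\ G_{12},\ J_{23},\ J_{21},\ G_{23},\ J_{31},\ J_{32},\ G_{31},\ J_{12},
$$

where the gaps $G_{ij}$ may be empty.

Put $\ell=|J_{12}|+|J_{23}|+|J_{31}|$. The chosen contact $J_{12}$ has offset $\ell+|G_{12}|$. The contacts $J_{13}$ and $J_{32}$ have offsets $\ell+|G_{12}|+|G_{23}|$ and $\ell+|G_{12}|+|G_{31}|$. Our choice thus forces $G_{23}$ and $G_{31}$ to be empty.

The displacements of $J_{ij}$ and $J_{ji}$ cancel, so $G_{12}$ has zero displacement. As a proper subarc of a simple curve, it is empty too. The translation criterion now shows that $S$ tiles by a sublattice of $\mathbb Z^2$. ∎

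## C. Proofs for Section 3

We convert a constraint system into an intermediate *program*, the program into several tiling equations, and those equations into one block. We present these steps in reverse order. All operators lie in a matricial algebra $\mathcal M$, and letters used earlier for network weights are reused.

### C.1. Many Tiling Equations Reduce to One

**Lemma 10.** *From sets $F_1,\dots,F_J\subset\mathbb Z_n^2$ of equal size one can compute a block $S\subset\mathbb Z^2$ and an integer $q$ such that:*

1. *a common solution of the $F_j$ in $\mathcal M$ gives a $qn\mathbb Z^2$-periodic solution of $S$ in $\mathcal M$;*
2. *a solution of $S$ in $\mathcal M$ with all traces $1/|S|$ gives a common solution of the $F_j$ in $\mathcal M$.*

*Proof.* Lift the $F_j$ to $[0,n)^2$. Add two more sets, obtained by moving one point of $F_1$ by $(n,0)$ and by $(0,n)$, and increase $J$ accordingly. Subtracting equations shows that the common solutions on $\mathbb Z^2$ are exactly the periodic extensions of the original ones.

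We next find $q$ and disjoint sets $R_1,\dots,R_J\subset\mathbb Z^2$ whose union is a complete residue system modulo $q$, and such that each $R_j-R_j$ contains $(-q,q)^2\cap\mathbb Z^2$. Give each residue class an independent uniform index $j$ and an independent uniform representative in $[0,2q)^2$.

Fix $j$ and $0\neq\delta\in(-q,q)^2$. Every class has a representative $y$ with $y,y+\delta\in[0,2q)^2$, and there are at least $q^2/3$ disjoint pairs of classes differing by $\delta$. Thus $\delta\notin R_j-R_j$ with probability at most $(1-(4J)^{-2})^{q^2/3}$. A union bound succeeds for large $q$, so exhaustive search finds suitable sets. Put

$$
S=\bigcup_j(qF_j+R_j),\qquad |S|=q^2|F_1|.
$$

Given a common solution $Q$, put $P_{qx}=Q_x$ and $P=0$ off $q\mathbb Z^2$. For each $y$, exactly one $e\in\bigcup_jR_j$ has $y+e\in q\mathbb Z^2$. The equation for $S$ at $y$ is then an equation for the corresponding $F_j$. This proves (1).

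For (2), put $Q_x=\sum_{y\in[0,q)^2}P_{qx+y}$. For fixed $x$ and $j$, consider the $|S|$ points $q(x+f)+y$ with $f\in F_j$ and $y\in[0,q)^2$. Their differences lie in $S-S$, so their projections are mutually orthogonal by (3). Their traces add up to one. Hence the $Q_x$ are projections, and $\sum_{f\in F_j}Q_{x+f}=1$ by faithfulness of $\tau$. ∎

### C.2. A Tiling Equation Can Express a Disjunction

Let $H$ be a subgroup of a finite abelian group $G$. A *field* on $(G,H)$ is a family of unitaries $W_\chi(x)$, for $x\in G$ and characters $\chi$ of $H$, satisfying

$$
W_{\chi\chi'}(x)=W_\chi(x)W_{\chi'}(x),\qquad W_\chi(x+h)=\chi(h)W_\chi(x)\quad(h\in H).
$$

In particular, the values at one point commute. Fields correspond bijectively to solutions of $H$ through

$$
W_\chi(x)=\sum_{h\in H}\overline{\chi(h)}P_{x+h},\qquad P_x=\frac1{|H|}\sum_\chi W_\chi(x).
$$

By Fourier inversion on cosets of $H$, such a $P$ also solves a set $F$ of size $|H|$ exactly when

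$$
\sum_{f\in F}W_\chi(x+f)=0\qquad\text{for all }x\text{ and all }\chi\ne1. \tag{6}
$$

**Lemma 11.** *Let $\chi_1,\dots,\chi_\nu$ have distinct prime orders $p_1,\dots,p_\nu$, and let $v_1,\dots,v_\nu\in G\setminus H$. If $\nu\ge2$, assume that $v_i$ lies in the $p_i$-primary component of $G$. With indices modulo $\nu$, put*

$$
F=\Big\{h+\sum_i\mathbf 1[\chi_{i+1}(h)=1]\,v_i:\ h\in H\Big\}.
$$

*Then $|F|=|H|$. Suppose a field has $W_i:=W_{\chi_i}$ invariant under $v_j$ for all $j\ne i$. Then it solves $F$ if and only if*

$$
\prod_i\big(W_i(x+v_i)-W_i(x)\big)=0\qquad\text{for all }x. \tag{7}
$$

*Proof.* The subset sums of the $v_i$ are distinct modulo $H$, so $|F|=|H|$. For $\epsilon_j\in\{0,1\}$ we have $W_i(x+\epsilon_iv_i)=W_i(x+\sum_j\epsilon_jv_j)$. Hence operators below with different indices commute.

The set $F$ is invariant under $\bigcap_i\ker\chi_i$. Thus (6) is automatic unless $\chi=\prod_i\chi_i^{a_i}$ with $0\le a_i<p_i$. For uniform $h$, the values $\chi_i(h)$ are independent uniform roots of unity. The sum in (6) is therefore a positive multiple of

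$$
\prod_i\ \sum_{\zeta^{p_{i+1}}=1}\zeta^{a_{i+1}}\,W_i\big(x+\mathbf 1[\zeta=1]v_i\big)^{a_i}.
$$

If $a_{i+1}\neq0$, the $i$-th factor is $W_i(x+v_i)^{a_i}-W_i(x)^{a_i}$. If some but not all exponents vanish, there is an $i$ with $a_i=0\ne a_{i+1}$, and the product is zero. Taking all $a_i=1$ gives (7). Conversely, (7) implies the remaining cases, by $U^a-V^a=\sum_{j<a}U^j(U-V)V^{a-1-j}$. ∎

For $\nu=1$, the lemma forces $W_1$ to be invariant under $v_1$.

### C.3. Programs Reduce to Tiling Equations

Let $\mathcal P$ be a finite set of primes, and put

$$
G_0=\prod_{p\in\mathcal P}\mathbb Z_{p^2}^2,\qquad H_0=\prod_{p\in\mathcal P}p\,\mathbb Z_{p^2}^2 .
$$

Write $x_p$ for a component of $x\in G_0$, and $\bar x_p\in\mathbb F_p^2$ for its reduction modulo $p$. A vector $v$ in the $p$-component with $\bar v\ne0$ defines a character $\chi_v(h)=\exp(2\pi i\det(v,h_p)/p^2)$ of $H_0$, of order $p$. For a field on $(G_0,H_0)$, write

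$$
W_v=W_{\chi_v},\qquad \partial_v(x)=W_v(x+v)-W_v(x).
$$

A *program* consists of $\mathcal P$, finitely many *bits*, and finitely many *rules*. Each bit $Z$ has a prescribed subgroup of periods containing $H_0$. Let $\Gamma$ denote a product of factors $Z^{[\epsilon]}$ over distinct bits. A rule has one of two forms:

- $\Gamma=0$, where $\Gamma$ is a nonempty product;
- $\Gamma\partial_v=0$, where $v$ is a period of every bit in $\Gamma$.

A *solution* is a field on $(G_0,H_0)$ together with projections $Z(x)$ having the prescribed periods. At each $x\in G_0$, all these operators must commute and all rules must hold.

**Lemma 12.** *From a program one can compute sets of equal size in some $\mathbb Z_n^2$ that have a common solution in $\mathcal M$ if and only if the program has a solution in $\mathcal M$.*

*Proof.* Give each bit $Z$ its own new prime $\ell_Z$, and put

$$
G=G_0\times\prod_Z\mathbb Z_{\ell_Z}^2,\qquad H=H_0\times\prod_Z(\mathbb Z_{\ell_Z}\times0).
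$$

By the Chinese remainder theorem, $G\cong\mathbb Z_n^2$ for some $n$. Let $\omega_Z=e^{2\pi i/\ell_Z}$. Let $\chi_Z$ be the character $(a,0)\mapsto\omega_Z^a$ of the $Z$-factor of $H$, and write $W_Z=W_{\chi_Z}$.

Our first set is $H$. Using Lemma 11 with $\nu=1$, add sets that force two kinds of invariance. Every $W_v$ is invariant under all new factors. Every $W_Z$ is invariant under the periods of $Z$ and under all new factors but its own. For translations in $H$, these invariances are automatic.

For each rule, add the set of Lemma 11 built from the following pairs, where the subscript $Z$ marks a vector in the $Z$-factor:

- $(\chi_Z,(0,1)_Z)$ for each factor $Z$;
- $(\chi_Z,(-1,1)_Z)$ for each factor $1-Z$;
- $(\chi_v,v)$ if the rule contains $\partial_v$.

The invariances just imposed supply the hypothesis of that lemma. With $D_Z(x)=W_Z(x)^{-1}W_Z(x+(0,1)_Z)$, the corresponding factors of (7) are

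$$
W_Z(D_Z-1),\qquad \omega_Z^{-1}W_Z(D_Z-\omega_Z),\qquad \partial_v. \tag{8}
$$

Given a solution of the program, extend its field constantly over the new factors. Put $W_Z=\omega_Z^{\,a+bZ(x)}$, where $(a,b)$ is the coordinate in the $Z$-factor. This defines a field with the required invariances, and $D_Z=1+(\omega_Z-1)Z$. The first two expressions in (8) are nonzero multiples of $W_ZZ$ and $W_Z(1-Z)$, so the rules imply (7).

Conversely, take a common solution. For $x\in G_0$, let $Z(x)$ be the spectral projection of $D_Z(x)$ for the eigenvalue $\omega_Z$. It has the prescribed periods. By the invariances, the two values of $W_Z$ defining $D_Z(x)$ commute with every $W_v(x)$, and with the corresponding values for every other bit. This gives the required commutation.

For any operator $R$, the equation $(D_Z-1)R=0$ implies $ZR=0$, and $(D_Z-\omega_Z)R=0$ implies $(1-Z)R=0$. In (7), move each bit's factor to the left in turn, cancel $W_Z$, and apply the relevant implication. The result is the rule. ∎

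### C.4. Constraint Systems Reduce to Programs

The next lemma is the source of symmetry breaking.

**Lemma 13.** *Take a field, and let $x$ range over the $p$-component with the other coordinates fixed. Let $u,v$ be a basis of $\mathbb Z_{p^2}^2$, and let $w=u+\mu v$ with $\mu$ a unit. Let $Z(x)$ be projections that commute with the field at $x$ and depend only on the line $\bar x+\mathbb F_p\bar w$. If*

$$
\partial_u=\partial_v=0\quad\text{and}\quad Z\partial_w=0,
$$

*then the values of $Z$ on distinct lines are orthogonal.*

*Proof.* Since $W_{\mu v}=W_v^\mu$, we may replace $v$ by $\mu v$ and assume $w=u+v$. Write $x=su+tv$. Then $W_u(x)=X(t)$, $W_v(x)=Y(s)$ and $W_w(x)=X(t)Y(s)$. Every $X(t)$ commutes with every $Y(s)$.

Also $Z(x)=Z_a$, where $a=s-t\bmod p$. Each $Z_a$ commutes with every $X(t)$ and every $Y(s)$, because the other coordinate can be chosen to put $x$ on line $a$.

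Put $D(t)=X(t)^{-1}X(t+1)$ and $E(s)=Y(s)Y(s+1)^{-1}$. Both have period $p$, and the last hypothesis says

$$
Z_a\big(D(t)-E(t+a)\big)=0 .
$$

For $a\ne a'$, let $\mathcal K$ be the closure of the range of $Z_aZ_{a'}$. It is invariant under all $X(t)^{\pm1}$ and $Y(s)^{\pm1}$, and on it $D(t)=E(t+a)=E(t+a')$. Since $p$ is prime, $E$ is constant on $\mathcal K$. There $D(t)$ is therefore a single operator $D$, which commutes with $X(0)$.

From $X(1)=X(0)D$ and $X(t)^p=1$ we get $D^p=1$, so $X(p)=X(0)$ on $\mathcal K$. But $X(p)=\chi_u(pv)X(0)$ and $\chi_u(pv)\ne1$. Hence $\mathcal K=0$. ∎

**Lemma 14.** *From a constraint system one can compute a program such that:*

1. *a solution of the system in $\mathcal M$ gives a solution of the program in $\mathcal M$;*
2. *a solution of the program in $\mathcal M$ gives a solution of the system in a nonzero corner of $\mathcal M$.*

*Proof.* Call two variables *adjacent* if they occur in a common forbidden pattern. Give each nonadjacent pair $i<i'$ its own odd prime $p$. Say that $p$ is *attached* to both, and put $\sigma(i,p)=0$ and $\sigma(i',p)=1$. Let $\mathcal P$ consist of these primes and $2$.

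*Bits.* The program has three kinds of bits.

- A bit $B$ depends only on the sum of the two coordinates of $\bar x_2\in\mathbb F_2^2$.
- For each odd $p\in\mathcal P$ and each line $\ell$ through the origin of $\mathbb F_p^2$, a bit $Z_{p,\ell}$ depends only on $\bar x_p+\ell$. We write $C_p$ for the bit of the vertical line.
- For each variable $i$, a bit $V_i$ depends only on the first coordinates of the $\bar x_p$ with $p$ attached to $i$.

Abbreviate $O_i=\prod_{p\text{ attached to }i}C_p^{[\sigma(i,p)]}$. This is the condition that variable $i$ is switched on.

*Rules.* Put $(u_0,v_0)=((1,0),(0,1))$ and $(u_1,v_1)=((1,1),(1,-1))$. For $\epsilon\in\{0,1\}$ impose the following.

- **(R1)** In the $2$-component, $\partial_{u_0}=\partial_{v_0}=0$ and $B^{[\epsilon]}\partial_{(1,(-1)^\epsilon)}=0$.
- **(R2)** In each odd $p$-component, $B^{[\epsilon]}\partial_{u_\epsilon}=B^{[\epsilon]}\partial_{v_\epsilon}=0$. In addition, $B^{[\epsilon]}Z_{p,\mathbb F_p\bar w}\,\partial_w=0$ for every $w=u_\epsilon+\mu v_\epsilon$ with $\mu^{p-1}=1$ in $\mathbb Z_{p^2}$.
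- **(R3)** For each odd $p$, $\prod_\ell(1-Z_{p,\ell})=0$.
- **(R4)** For each forbidden pattern $(K,\alpha)$, $\prod_{i\in K}O_iV_i^{[\alpha_i]}=0$.

The values of $\mu$ in (R2) represent all nonzero residues modulo $p$. The bits in (R4) are distinct, since no prime is attached to two members of $K$.

*Proof of (1).* Let $(E_i)$ solve the system. Let $B(x)\in\{0,1\}$ be the sum of the coordinates of $\bar x_2$, and put

$$
Z_{p,\ell}(x)=\mathbf 1[\bar x_p\in\ell],\qquad V_i(x)=O_i(x)E_i .
$$

Nonadjacent variables are never both switched on, so the bits commute at each point. Rules (R3) and (R4) hold.

For the field, use $\phi(s)=s-s^p\in p\mathbb Z_{p^2}$. Since $s^p\bmod p^2$ depends only on $s\bmod p$, we have $\phi(s+h)=\phi(s)+h$ for $h\in p\mathbb Z_{p^2}$. Take $(u,v)=(u_0,v_0)$ for $p=2$, and $(u,v)=(u_{B(x)},v_{B(x)})$ for odd $p$. Writing $x_p=su+tv$, define

$$
\Phi(x)_p=\phi(s)u+\phi(t)v,\qquad W_\chi(x)=\chi(\Phi(x)).
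$$

Then $\Phi(x+h)=\Phi(x)+h$ for $h\in H_0$, so $W$ is a scalar field. As $W_u$ does not depend on $s$ and $W_v$ does not depend on $t$, we have $\partial_u=\partial_v=0$.

Let $w=u+\mu v$ with $\mu^p=\mu$, and suppose $t\equiv\mu s\pmod p$. Then $t^p=\mu s^p$, so

$$
\det(w,\Phi(x)_p)=\det(u,v)\big(\phi(t)-\mu\phi(s)\big)=\det(u,v)(t-\mu s).
$$

This is unchanged by $(s,t)\mapsto(s+1,t+\mu)$, which proves (R2) and the case $\epsilon=0$ of (R1).

For $p=2$ and $w=(1,-1)$, the determinant is $\phi(s)+\phi(t)$. Translation by $w$ changes it by $2(t-s-1)$. This vanishes modulo $4$ when $B=1$, which completes (R1).

*Proof of (2).* Take any solution of the program.

**Step 1: both values of $B$ occur.** Let $x,x'$ have $2$-components with different coordinate sums modulo $2$. By (R1) and Lemma 13, both $B(x)B(x')$ and $(1-B(x))(1-B(x'))$ vanish. Hence

$$
B^{[\epsilon]}(x)+B^{[\epsilon]}(x')=1\qquad(\epsilon=0,1). \tag{9}
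$$

**Step 2: parallel lines carry orthogonal projections.** Fix an odd $p$ and a direction $\ell$. The directions of $u_0,v_0,u_1,v_1$ are distinct modulo $p$. Thus, for some $\epsilon$, the line $\ell$ is spanned by one of the vectors $\bar w$ in (R2).

Fix all coordinates but the $p$-th. Then $B^{[\epsilon]}$ is constant and commutes with all values of the field and of $Z_{p,\ell}$. Apply Lemma 13 on its range. This gives $B^{[\epsilon]}ZZ'=0$ for the values $Z,Z'$ of $Z_{p,\ell}$ on any two distinct lines. These values do not depend on the $2$-component, so (9) gives $ZZ'=0$.

**Step 3: exactly one vertical line is marked.** Nonparallel lines meet, so their projections commute. Values belonging to different primes also occur at a common point. Together with Step 2, this shows that all values of all the $Z_{p,\ell}$ commute.

On a joint eigenspace, call a line *marked* if its projection equals one. At most one line in each direction is marked, and by (R3) the marked lines cover $\mathbb F_p^2$. There are at most $p$ marked nonvertical lines, and any two intersect. They therefore cover fewer than $p^2$ points.

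So exactly one vertical line is marked. It is the only vertical line containing a point missed by the marked nonvertical lines. It follows that each $C_p(x)$ is a polynomial in values of the nonvertical bits $Z_{p,\ell}$.

**Step 4: the markers commute with all variables.** A value $V_i(x')$ is unchanged when $x'_p$ moves vertically. We can move it onto any given nonvertical line, so $V_i(x')$ commutes with every value of every nonvertical $Z_{p,\ell}$. By Step 3, it commutes with $C_p(x)$ for all $p$ and $x$.

**Step 5: decoding.** Let $e\neq0$ project onto a joint eigenspace of all the $C_p(x)$. By Step 4, $e$ commutes with all values of all $V_i$. By Step 3, for each odd $p$ there are first coordinates $a_p^0,a_p^1\in\mathbb F_p$ at which $C_p$ acts on this eigenspace as $0$ and $1$, respectively.

Define $E_i=eV_i(x)$, where $\bar x_p$ has first coordinate $a_p^{\sigma(i,p)}$ for each $p$ attached to $i$. The other coordinates of $x$ do not affect $E_i$.

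For a forbidden pattern $(K,\alpha)$, no prime is attached to two members of $K$. One point $x$ therefore serves for all $i\in K$. Hence these $E_i$ commute, and $eO_i(x)=e$ for each of them. Multiplying (R4) by $e$ gives $\prod_{i\in K}E_i^{[\alpha_i]}=0$ in $e\mathcal Me$. ∎

### C.5. Completing the Reduction

**Proof of Theorem 5.** Apply Theorem 7 and Lemmas 14, 12 and 10, in that order, to obtain $S$. Let $N_0$ be a multiple of $qn$ large enough that a translate of $S$ lies in $[0,N_0/2)^2$. Every step is computable and independent of $\theta$.

If the machine halts, these results give an $N_0\mathbb Z^2$-periodic solution $(P_x)$ of $S$ by complex matrices. The projections $\bigoplus_{y\in\mathbb Z_{N_0}^2}P_{x+y}$ also solve $S$, and they all have the same rank. Regard them as real projections, of rank $c$. Taking traces in the tiling equation shows that they act on $\mathbb R^{cm}$. They form a periodic projection tiling, so $\rho(S,N_0,c)=1$ by Lemma 8.

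Conversely, suppose $\inf_{N,c}\rho(S,N,c)=1$. Lemma 8 gives a solution of $S$ with all traces $1/|S|$ in a matricial algebra. Lemmas 10, 12 and 14 give a solution of the constraint system in a nonzero corner, which is again matricial. By Theorem 7, the machine halts. ∎

**Proof of Corollary 6.** Part 1 follows from Theorems 3 and 5.

For part 2, run the supposed algorithm on $(S,N_0)$. It eventually prints a number greater than one exactly when the machine does not halt. This would make non-halting recursively enumerable, which it is not. An approximation algorithm would supply such lower bounds by subtracting its error tolerance.

For part 3, fix $S$ and $c$. By compactness, if there is no projection tiling of rank $c$, then the equations on some finite window are already unsolvable. For each window this is decidable by quantifier elimination over the reals. Thus nonexistence at a given rank is recursively enumerable. A computable bound on the least rank would make nonexistence at all ranks recursively enumerable, and hence non-halting as well. ∎
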